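\documentclass[10pt, a4paper, conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bN}{\mathbf{N}}

\begin{document}
\title{Share Constrained Slicing:\\
Does Protection Come at the Cost of Stability?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Share Constrained Slicing ($\alpha$-SCS), each tenant of a
multi-resource network divides a fixed share among its active users.
The main theorem of Zheng and de Veciana states that, with equal weights
within each slice, Poisson arrivals and exponential workloads, such a
network is stable whenever no resource is overloaded. This theorem has
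no proof at full strength, because it is false: we give two slices on two
resources, both at $90\%$ load, that are transient for every $\alpha>0$.
In the same model we prove a corrected theorem, with a stronger
hypothesis, by a short drift computation that needs no fluid limits.
The network is stable if each slice's load on every resource is below its
\emph{effective share}. For $\alpha=1$ the effective share is the share
itself, and no larger threshold is valid for all networks. Finally, for
networks without redundant resources, we show that the original statement
holds for all slicings, shares and traffic exactly when every user class
needs only one resource.
\end{abstract}

\section{Introduction}
Tenants of a shared network want to be shielded from each other's traffic,
while its operator wants to carry all the load that the resources allow.
Zheng and de Veciana \cite{ZdV19} proposed Share Constrained Slicing (SCS)
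to meet both goals when users need several resources at once. Besides
static bounds on protection and envy, they state a stability theorem
\cite[Theorem 6]{ZdV19}, which we regard as their main result: under
elastic traffic, SCS is positive recurrent as long as every resource has
load below its capacity.

For user-level fairness the corresponding statement is true. It was proved
for max-min and proportional fairness in \cite{DLK01}, and for weighted
$\alpha$-fairness by Bonald and Massouli\'e \cite{BoM01}. Their Lyapunov
function can also be applied directly to the Markov process; see
\cite{HRZ07,STZ14}. In these works, a class with few users has little
weight compared with a class that has a large backlog.

Priority rules lack this feature and can be unstable with no resource
overloaded \cite{BoM01}. Hansen, Reynolds and Zachary \cite{HRZ07} study
the effect under the name \emph{entrainment}, and show that it can be
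invisible in a deterministic fluid model. Also related are coupled
processors, whose service rates depend on which queues are empty
\cite{FaI79,BJL08}. Our starting point is that SCS with one class per slice
is such a system, since a slice claims its whole share as soon as it has
one user.

\emph{Contributions:} We do not give a simpler proof of
\cite[Theorem 6]{ZdV19} as stated. We disprove it, for every $\alpha>0$
and with equal shares (Theorem~\ref{thm:counter}). The topology is that of
\cite[Example 1.1]{HRZ07}, where strict priority is used, and the
mechanism is the known one. What we add is that SCS is subject to it.
We are not aware of an earlier correction.

We then prove stability under a stronger, per-slice load condition
(Theorem~\ref{thm:stable}). For $\alpha=1$ it asks that each slice load
every resource by less than its share. The proof combines two known tools:
the budget argument for competitive equilibria (see \cite{Var74}, and
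\cite{CBV17,ZdV19} for protection in slicing) and a discrete form of the
Lyapunov function of \cite{BoM01}. They are applied to one slice at a time,
so that the normalization of the weights cancels.

Two further results limit how far the correction can be improved.
With two or more slices, no network-independent bounds on the slice loads
can replace the shares by larger numbers when $\alpha=1$, and no positive
ones exist when $\alpha\ne1$ (Theorem~\ref{thm:sharp}). Once redundant
resources are deleted, the original statement holds for all slicings,
shares and traffic if and only if each class uses a single resource
(Theorem~\ref{thm:char}).

\emph{Paper organization:} Section~\ref{sec:model} recalls SCS.
Section~\ref{sec:static} proves the budget inequality and reads off
protection and envyfreeness from it. Section~\ref{sec:elastic} contains
the counterexample, the corrected theorem and its limits.
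Section~\ref{sec:conclusion} concludes. We rely only on textbook facts:
the Karush--Kuhn--Tucker (KKT) conditions, Foster's criterion, Dynkin's
formula and the strong law for martingales.

\section{Resource sharing among slices}
\label{sec:model}
We use the model of \cite{ZdV19}. There are finite sets $\cV$ of slices,
$\cR$ of resources and $\cC$ of user classes. A \emph{slicing} partitions
$\cC$ into nonempty sets $\cC^v$, $v\in\cV$. Slice $v$ has share $s_v>0$,
with $\sum_v s_v=1$.

Serving class $c$ at unit rate takes an amount $d^r_c\ge0$ of resource $r$,
and the set $\cR_c:=\{r:d^r_c>0\}$ is nonempty. A rate vector
$\bm\phi\ge0$ is \emph{feasible} if
\begin{equation}
\sum_{c\in\cC}d^r_c\phi_c\le1,\quad\forall r\in\cR,
\label{eq:feasible}
\end{equation}
and it \emph{saturates} $r$ if equality holds at $r$. The largest feasible
rate of class $c$ is $m_c:=1/\max_r d^r_c$.

In state $\bn=(n_c:c\in\cC)$, class $c$ has $n_c$ users and slice $v$ has
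$n^v:=\sum_{c\in\cC^v}n_c$ users. A class or slice is \emph{active} if it
has a user.

\begin{definition}
\textbf{Share-constrained weights:} Class weights $q_c$ are
share-constrained if they are positive on active classes, vanish on the
others, and sum to $s_v$ on each active slice $v$. The \emph{equal
intra-slice weights} are
\begin{equation}
q_c=s_v n_c/n^v,\quad c\in\cC^v,\ n^v>0.
\label{eq:weights}
\end{equation}
\end{definition}

\begin{definition}
\textbf{$\alpha$-SCS:} For $0<\alpha<\infty$, the $\alpha$-SCS allocation
gives rate $0$ to inactive classes and maximizes
$\sum_v U^v_\alpha(\bm\phi)$ subject to (\ref{eq:feasible}), where
\[
U^v_\alpha(\bm\phi):=\sum_{c\in\cC^v:\,n_c>0}
q_c^\alpha\,\frac{\phi_c^{1-\alpha}}{1-\alpha}.
\]
For $\alpha=1$ the summand is $q_c\log(\phi_c/q_c)$.
\end{definition}

Each summand is increasing and strictly concave, with derivative
$(q_c/\phi_c)^\alpha$, which is infinite at $0$. The maximizer is therefore
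unique, and every active class has a positive rate.

\section{Static Analysis}
\label{sec:static}
\subsection{System model}
Fix a nonzero state and any share-constrained weights, and let $\bm\phi$ be
the $\alpha$-SCS allocation. The constraints are linear, so $\bm\phi$ is
characterized by the KKT conditions: there are prices $p_r\ge0$, vanishing
on unsaturated resources, such that $\pi_c:=\sum_r d^r_cp_r$ satisfies
\begin{equation}
\pi_c=(q_c/\phi_c)^\alpha\quad\text{for every active }c.
\label{eq:kkt}
\end{equation}
In this section, sums over classes run over active classes. The
\emph{spending} of slice $v$ is
\begin{equation}
B_v:=\sum_{c\in\cC^v}\pi_c\phi_c
=\sum_{c\in\cC^v}q_c^\alpha\phi_c^{1-\alpha}
=\sum_{c\in\cC^v}q_c\pi_c^{1-1/\alpha}.
\label{eq:spending}
\end{equation}
Since only saturated resources have a price, the total spending is
$B:=\sum_vB_v=\sum_rp_r$. When $\alpha=1$, every active slice has
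$B_v=s_v$, so $B\le1$.

\begin{lemma}\label{lem:budget}
If rates $\psi_c\ge0$, $c\in\cC^v$, use at most $b_r$ of each resource $r$,
then
\begin{equation}
\sum_{c\in\cC^v}\Big(\frac{q_c}{\phi_c}\Big)^{\alpha}(\psi_c-\phi_c)
\le\sum_{r}p_rb_r-B_v.
\label{eq:budget}
\end{equation}
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:kkt}), the left side equals
$\sum_rp_r\sum_{c\in\cC^v}d^r_c\psi_c-B_v$.
\end{IEEEproof}

\subsection{Protection and envyfreeness}
The lemma compares SCS with anything a slice could do using a static
partition, or using the resources given to another slice.

\begin{proposition}\label{prop:static}
Let $v,v'$ be active slices and let $\bm\psi$ be a rate vector for $v$.
If $\bm\psi$ uses at most $s_v$ of each resource, then
\[
U^v_\alpha(\bm\psi)-U^v_\alpha(\bm\phi)\le s_vB-B_v.
\]
If $\bm\psi$ uses no more of each resource than $v'$ does under $\bm\phi$,
then
\[
U^v_\alpha(\bm\psi)-U^v_\alpha(\bm\phi)\le B_{v'}-B_v.
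\]
For $\alpha=1$, the first bound is at most $0$ and the second equals
$s_{v'}-s_v$.
\end{proposition}

\textbf{Remark:} By (\ref{eq:spending}), this gives Theorems 3 and 4 of
\cite{ZdV19}, and Theorem 2 with its sign corrected. The bound printed
there is $B_v-s_vB$. To see that it fails, take $\alpha=2$, one resource,
and two single-class slices with equal shares and demands $1$ and $4$.
Then $\bm\phi=(1/3,1/6)$ and the price is $9/4$. Slice 1 gains $1/4$ from
static partitioning, whereas $B_1-s_1B=-3/8$.

\begin{IEEEproof}
By concavity, the utility difference is at most the left side of
(\ref{eq:budget}). Take $b_r=s_v$ for the first bound and
$b_r=\sum_{c\in\cC^{v'}}d^r_c\phi_c$ for the second.
\end{IEEEproof}

\section{Elastic Traffic Model}
\label{sec:elastic}
\subsection{System model}
From now on the weights are (\ref{eq:weights}), and $\bm\phi(\bn)$ is the
$\alpha$-SCS allocation in state $\bn$. Class-$c$ users arrive as a Poisson
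process of rate $\nu_c>0$ with exponential workloads of mean $1/\mu_c$,
all independently. Put $\rho_c:=\nu_c/\mu_c$. The state $\bN(t)$ is an
irreducible Markov process with bounded rates and generator
\begin{align*}
\cG f(\bn)={}&\sum_c\nu_c\,[f(\bn+\mathbf e_c)-f(\bn)]\\
&+\sum_c\mu_c\phi_c(\bn)\,[f(\bn-\mathbf e_c)-f(\bn)],
\end{align*}
where $\mathbf e_c$ is a unit vector. As in \cite{ZdV19}, \emph{stable}
means positive recurrent. Theorem 6 of \cite{ZdV19} asserts stability
whenever
\begin{equation}
\ell_r:=\sum_{c\in\cC}d^r_c\rho_c<1,\quad\forall r\in\cR.
\label{eq:nominal}
\end{equation}

We use three standard facts about this process.
\begin{enumerate}
\item \emph{Foster's criterion} (see \cite[Proposition 2.1]{HRZ07}).
If $f\ge0$ and $\cG f\le-1$ outside a finite set, the network is stable.
\item \emph{Rate conservation.} In a stationary regime,
\begin{equation}
\mathbb E\,\phi_c(\bN)=\rho_c.
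\label{eq:conservation}
\end{equation}
This follows by summing over $k\ge0$ the balance equations
$\nu_c\mathbb P(N_c=k)=\mu_c\mathbb E[\phi_c(\bN);N_c=k+1]$.
\item \emph{Clocks.} The process can be driven by independent Poisson
clocks. Class $c$ has an arrival clock of rate $\nu_c$ and a departure
clock of rate $\mu_cm_c$. A ring of the latter removes a user with
probability $\phi_c(\bn)/m_c$.
\end{enumerate}

\subsection{A counterexample}
Consider two slices with $s_1=s_2=1/2$ and one class each. They share a
link of capacity $6$, and class 1 also crosses an access link of capacity
$4$. Thus the demand vectors are
\[
\mathbf d_1=(1/6,\,1/4),\qquad\mathbf d_2=(1/6,\,0).
\]
Let $\nu_1=3.6$, $\nu_2=1.8$ and $\mu_1=\mu_2=1$.

\begin{theorem}\label{thm:counter}
This network has $\ell_1=\ell_2=0.9$. Nevertheless, for every $\alpha>0$
and every initial state, almost surely
\[
\liminf_{t\to\infty}\frac{3N_1(t)+N_2(t)}{t}\ge0.6.
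\]
In particular it is transient, and (\ref{eq:nominal}) does not imply
stability.
\end{theorem}

\textbf{Remark:} With one class per slice, all share-constrained weights
coincide, so no other way of dividing the shares helps. Weighted max-min,
the surrogate proposed in \cite{ZdV19}, yields the same rates here and is
also transient.

The example shows where the argument of \cite{ZdV19} breaks down. While
class 1 is backlogged, slice 2 is an M/M/1 queue with load $0.6$. It is
invisible on the fluid scale, yet has its full weight $60\%$ of the time.
Class 1 is then served at mean rate $0.6\cdot3+0.4\cdot4=3.4<3.6$.
In the fluid problem of \cite{ZdV19} the weight of slice 2 is $0/0$, and
the drift estimate treats that slice as absent, which would give class 1
rate $4$. There is also a second gap: the lower bound on the function
$K(t)$ there compares integrands in integrals against $dx_c$, whose sign
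is not fixed.

\begin{IEEEproof}
The loads are $5.4/6$ and $3.6/4$. If only one class is active, $\bm\phi$
is $(4,0)$ or $(0,6)$. If both are active, the objective is symmetric,
increasing and strictly concave. Its maximizer on $\phi_1+\phi_2\le6$ is
therefore $(3,3)$, which also satisfies $\phi_1\le4$. Hence in every state
\[
3\phi_1+\phi_2\le12<12.6=3\nu_1+\nu_2,
\]
that is, $f(\bn):=3n_1+n_2$ has $\cG f\ge0.6$. The martingale
$f(\bN(t))-\int_0^t\cG f(\bN(\tau))\,d\tau$ has bounded jumps occurring at
a bounded rate, so it is $o(t)$ almost surely. The claim follows.
\end{IEEEproof}

\subsection{Stability}
We now compare the load of each slice with the fraction of the total
spending that it is sure to control.

\begin{definition}
\textbf{Slice load and effective share:} For each slice $v$, these are
respectively
\[
\theta_v:=\max_{r\in\cR}\sum_{c\in\cC^v}d^r_c\rho_c,\qquad
\sigma_v:=\inf_{\bn:\,n^v>0}\frac{B_v(\bn)}{B(\bn)}.
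\]
\end{definition}

The effective share does not depend on the traffic. For $\alpha=1$ we have
$\sigma_v=s_v$, because $B_v=s_v$ and $B\le1$, with equality when all
slices are active. Proposition~\ref{prop:positive} below shows that
$\sigma_v>0$ for every $\alpha$.

\begin{theorem}\label{thm:stable}
For any $\alpha>0$, the network is stable if
\begin{equation}
\theta_v<\sigma_v,\quad\forall v\in\cV.
\label{eq:condition}
\end{equation}
In particular, $1$-SCS is stable if $\theta_v<s_v$ for all $v$. Moreover,
under $1$-SCS any slice with $\theta_v<s_v$ satisfies, for every initial
state and whatever the loads of the other slices,
\begin{equation}
\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,N^v(t)\,dt
\le\frac{|\cC^v|\,\theta_v}{s_v-\theta_v}.
\label{eq:mean}
\end{equation}
\end{theorem}

\textbf{Remark:} Since $\sum_v\sigma_v\le1$, condition
(\ref{eq:condition}) implies (\ref{eq:nominal}). For a single slice
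$\sigma_v=1$, the two conditions agree, and we recover the stability of
$\alpha$-fairness \cite{BoM01}. In general (\ref{eq:condition}) is
sufficient but not necessary. The bound (\ref{eq:mean}) is a dynamic form
of protection, as it holds even when other slices overload the network.

\begin{IEEEproof}
Fix a slice $v$ with $a:=\sigma_v/\theta_v>1$, and a state in which it is
active. The rates $a\rho_c$ use at most $\sigma_v$ of each resource, and
$\sigma_vB\le B_v$. Apply Lemma~\ref{lem:budget} with $b_r=\sigma_v$, and
divide by the common factor $(s_v/n^v)^\alpha$:
\[
\sum_{c\in\cC^v:\,n_c>0}\Big(\frac{n_c}{\phi_c}\Big)^\alpha
(a\rho_c-\phi_c)\le0.
\]
Replacing the denominator $\phi_c$ by $a\rho_c$ increases no term,
whichever sign $a\rho_c-\phi_c$ has. Therefore
\begin{equation}
\sum_{c\in\cC^v}\Big(\frac{n_c}{\rho_c}\Big)^\alpha(a\rho_c-\phi_c)\le0,
\label{eq:key}
\end{equation}
and this is trivially true when $v$ is inactive. Define
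\[
L_v(\bn):=\sum_{c\in\cC^v}\frac1{\mu_c\rho_c^\alpha}
\sum_{k=1}^{n_c}k^\alpha.
\]
By (\ref{eq:key}), in every state
\begin{align}
\cG L_v(\bn)
&=\sum_{c\in\cC^v}\rho_c^{-\alpha}
\big[\rho_c(n_c+1)^\alpha-\phi_cn_c^\alpha\big]\nonumber\\
&\le\sum_{c\in\cC^v}\rho_c^{1-\alpha}
\big[(n_c+1)^\alpha-a\,n_c^\alpha\big].
\label{eq:drift}
\end{align}
As $a>1$, each term of (\ref{eq:drift}) is bounded above and tends to
$-\infty$ as $n_c\to\infty$. Under (\ref{eq:condition}), Foster's criterion
thus applies to $\sum_vL_v$, and the network is stable.

For $\alpha=1$, (\ref{eq:drift}) reads $\cG L_v\le|\cC^v|-(a-1)n^v$, and it
used no assumption on other slices. Dynkin's formula applies, because
$L_v$ is quadratic and $\bN(t)$ is at most $\bN(0)$ plus the Poisson
arrivals. It gives
\[
0\le L_v(\bN(0))+|\cC^v|\,T-(a-1)\int_0^T\mathbb E\,N^v(t)\,dt,
\]
which implies (\ref{eq:mean}).
\end{IEEEproof}

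\begin{proposition}\label{prop:positive}
Put $w_c:=q_cm_c^{1/\alpha-1}$. For every active slice $v$,
\[
\frac{B_v}{B}\ge
\begin{cases}
\sum_{c\in\cC^v}w_c^\alpha\big/\big(\sum_{c\in\cC}w_c\big)^\alpha,
&\alpha\ge1,\\[1mm]
\sum_{c\in\cC^v}w_c\big/\big(\sum_{c\in\cC}w_c^\alpha\big)^{1/\alpha},
&\alpha\le1.
\end{cases}
\]
Consequently $\sigma_v>0$.
\end{proposition}

\begin{IEEEproof}
Insert $\phi_c\le m_c$ and $\pi_c\le B/m_c$ into the two expressions for
$\pi_c\phi_c$ in (\ref{eq:spending}). For $\alpha\ge1$ this gives
\[
w_c^\alpha\le\pi_c\phi_c\le w_cB^{1-1/\alpha},
\]
and for $\alpha\le1$ both inequalities are reversed. Summing the upper
bound over $\cC$ gives $B\le(\sum_cw_c)^\alpha$ in the first case and
$B\le\sum_cw_c^\alpha$ in the second. Summing the lower bound over $\cC^v$
then gives the stated inequalities. They are uniform in the state, since
all $q_c\le1$ and some $c\in\cC^v$ has $q_c\ge s_v/|\cC^v|$.
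\end{IEEEproof}

\subsection{Sharpness of the share condition}
We next ask what can be guaranteed from the shares and slice loads alone.

\begin{theorem}\label{thm:sharp}
Fix $\alpha>0$, at least two slices, their shares, and positive numbers
$(\theta_v:v\in\cV)$. Suppose that $\alpha\ne1$, or that $\alpha=1$ and
$\theta_v>s_v$ for some $v$. Then there is a network with these shares and
slice loads that is not stable under $\alpha$-SCS.
\end{theorem}

\textbf{Remark:} For $\alpha=1$, Theorem~\ref{thm:stable} is thus the best
guarantee of this kind, apart from boundary cases with $\theta_v=s_v$.
For $\alpha\ne1$, the threshold has to depend on the network. Since
$\ell_r\le\sum_v\theta_v$, every $\alpha$ admits unstable networks with
arbitrarily small resource loads, provided one share is taken small when
$\alpha=1$. The construction is the familiar linear network
\cite{BoM01,HRZ07}.

\begin{IEEEproof}
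If $\alpha=1$, choose $v$ with $\theta_v>s_v$; otherwise choose any $v$.
Take $K$ resources and $\mu_c=1$ for all classes. Slice $v$ has one class,
labelled $0$, with demand $D$ on every resource and $\rho_0=\theta_v/D$.
Every other slice $v'$ has $K$ \emph{local} classes, one per resource.
Each has demand $1$ on its own resource only, and traffic intensity
$\theta_{v'}$. Let $x:=D\phi_0\in[0,1]$.

Suppose all slices are active, so that $0<x<1$. Let $Q_r$ be the total
weight of the local classes at $r$; then $\sum_rQ_r=1-s_v$. If $Q_r>0$,
resource $r$ is saturated, and (\ref{eq:kkt}) gives
$p_r=(Q_r/(1-x))^\alpha$. If $Q_r=0$, it is unsaturated and the same
formula holds. Now (\ref{eq:kkt}) for class $0$ yields
\[
\frac{x}{1-x}=\frac{s_vD^{1-1/\alpha}}{(\sum_rQ_r^\alpha)^{1/\alpha}}.
\]
The denominator equals $1-s_v$ if $\alpha=1$, and is always at least
$\max_rQ_r\ge(1-s_v)/K$. Hence $x\le\bar x$, where
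\[
\bar x:=
\begin{cases}
s_v,&\alpha=1,\\
Ks_vD^{1-1/\alpha}/(1-s_v),&\alpha\ne1.
\end{cases}
\]
If $v$ is inactive then $x=0$. So $x>\bar x$ requires some slice
$v'\ne v$ to be inactive.

Suppose the network is stable, and run it in stationarity. A local class of
$v'$ is active at time $1$ if, during $[0,1]$, its arrival clock rings and
its departure clock does not. These $K$ events are independent, each with
probability $h_{v'}:=(1-e^{-\theta_{v'}})/e$. By (\ref{eq:conservation}),
\[
\theta_v=\mathbb E\,x\le\bar x+\sum_{v'\ne v}(1-h_{v'})^K.
\]
For $\alpha=1$ this is false for large $K$. For $\alpha\ne1$, choose $K$ so
that the sum is below $\theta_v/2$, and then $D$ so that
$\bar x<\theta_v/2$. Again we have a contradiction.
\end{IEEEproof}

\subsection{Networks on which the original condition suffices}
Call a resource \emph{redundant} if deleting its constraint leaves the
feasible set unchanged. Deleting such resources one at a time does not
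affect the process.

\begin{theorem}\label{thm:char}
Fix $\alpha>0$ and demand vectors with no redundant resource. Condition
(\ref{eq:nominal}) implies stability for all slicings, shares and traffic
parameters if and only if $|\cR_c|=1$ for every class $c$.
\end{theorem}

\textbf{Remark:} Sufficiency is the usual work-conservation argument.
Necessity shows that Theorem~\ref{thm:counter} does not depend on a special
topology. It does not exclude good behavior for particular slicings, such
as a single slice.

\begin{IEEEproof}
Suppose $|\cR_c|=1$ for all $c$, and let
$W_r(\bn):=\sum_cd^r_cn_c/\mu_c$. If $W_r>0$, resource $r$ is saturated,
since otherwise one of its active classes could be served faster. In that
case $\cG W_r=\ell_r-1$. Jumps and rates are bounded, so for some constant
$C$,
\[
\cG\Big(\sum_rW_r^2\Big)\le C-2\sum_r(1-\ell_r)W_r.
\]
Under (\ref{eq:nominal}), Foster's criterion gives stability.

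Conversely, suppose class $c_0$ uses at least two resources. Choose $r'$
maximizing $d^{r'}_{c_0}$, and another resource $r\in\cR_{c_0}$. Let $A$ be
the set of classes using $r$, so that $c_0\in A$.

There is a strictly positive feasible vector $\mathbf z$ that saturates
only $r$. Indeed, as $r$ is not redundant, some nonnegative vector violates
the constraint of $r$ and no other. Scale it down until it saturates $r$,
which leaves all other constraints strict. Then add a small positive
vector and rescale. Choose $\mathbf z'$ in the same way for $r'$.

Give each class its own slice and $\mu_c=1$. On $A$, take shares
proportional to $z_c(d^r_c)^{1/\alpha}$; the other shares are arbitrary.
When the set of active classes is $A$, the restriction of $\mathbf z$ to
$A$ satisfies (\ref{eq:kkt}) with a positive price on $r$ alone. It is
therefore the allocation, and it leaves an amount $\eta>0$ of $r'$ unused.
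The allocation depends only on the set of active classes, so there is
$\kappa>0$ such that every active class always has rate at least $\kappa$.

For small $\epsilon>0$, the vector
\[
\mathbf y:=(1-\epsilon)\,m_{c_0}\mathbf e_{c_0}+\epsilon\,\mathbf z'
\]
is strictly positive and feasible, saturates $r'$, and has
$\sum_{c\notin A}y_c\le\kappa/2$. Let $\bm\rho=\beta\mathbf y$ with
$1/2\le\beta<1$. Then (\ref{eq:nominal}) holds.

Suppose the network is stable, and run it in stationarity. By
(\ref{eq:conservation}), $\mathbb P(N_c>0)\le\rho_c/\kappa$. So with
probability at least $1/2$, no class outside $A$ is active at time $0$.
Independently of this, with probability at least some $\delta>0$, the
arrival clock of every class in $A$ rings during $[0,1]$ and no other clock
rings. We can choose $\delta$ independent of $\beta$, because
$y_c/2\le\nu_c\le y_c$. When both events occur, the active set at time $1$
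is exactly $A$. Using (\ref{eq:conservation}) again,
\[
1-\beta=\mathbb E\Big[1-\sum_cd^{r'}_c\phi_c(\bN)\Big]
\ge\frac{\eta\delta}{2}.
\]
This fails for $\beta$ close to $1$, so for such $\beta$ the network is not
stable.
\end{IEEEproof}

\section{Conclusions and future work}
\label{sec:conclusion}
A slice that keeps its full weight however few users it has can cause
capacity to be wasted, and for this reason the stability theorem of
\cite{ZdV19} fails. What remains true is a guarantee at the level of
slices. Under $1$-SCS, a slice whose load on every resource is below its
share has a bounded time-averaged mean population, and the network is
stable when all slices meet this condition.

We have not determined the exact stability region of a general network
with given multi-class slices and shares. Another question is whether
lowering the weight of nearly empty slices, in the spirit of \cite{HRZ07},
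can recover the whole region (\ref{eq:nominal}) while retaining a useful
form of protection.

\end{document}
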